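# Tracy–Widom limits for the eigenvalues of graph Laplacians on spherical data clouds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\Delta_n$ be the unnormalized Laplacian of the $\varepsilon$-proximity graph on $n$ uniform points of the two-sphere. Sampling splits the Laplace eigenvalue of degree $k$ into a cluster of $2k+1$ eigenvalues of $\Delta_n$. We prove that each end of this cluster has Tracy–Widom fluctuations, with explicit centering and scale, whenever $\varepsilon\ge n^{-1/5}$ and $1\ll k\ll 1/\varepsilon$. The cluster is governed by a correlated Gaussian matrix whose covariance degenerates on a whole band of modes. We find a GOE block inside this matrix and prove a general edge universality theorem that needs only such a block. On spheres of dimension at least four, the corresponding Gaussian matrices do not satisfy this limit theorem.

**Keywords:** manifold learning, graph Laplacian, spherical harmonics, Tracy–Widom law, correlated random matrices.

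## 1. Introduction

Eigenvalues of graph Laplacians are a standard tool for reading geometry off a data cloud. Given i.i.d. samples $x_1,\dots,x_n$ from a density $\rho$ on an $m$-dimensional manifold, the unnormalized graph Laplacian is
$$\Delta_nf(x_i)=\frac1{n\varepsilon^{m+2}}\sum_{j=1}^n\eta\Big(\frac{|x_i-x_j|}{\varepsilon}\Big)\big(f(x_i)-f(x_j)\big).$$
Its eigenvalues $\hat\lambda_1\le\hat\lambda_2\le\cdots$ approximate those of $\Delta_\rho=-\rho^{-1}\operatorname{div}(\rho^2\nabla\,\cdot)$.

Li, García Trillos, Li and Suchan [15] proved a central limit theorem for this approximation. If $\lambda$ is a simple eigenvalue with normalized eigenfunction $u$, the corresponding $\hat\lambda_l$ is asymptotically Gaussian with variance $\sigma^2(u)/n$, where
$$\sigma^2(u)=\int\big(2\rho|\nabla u|^2-\lambda u^2-\lambda\big)^2\rho\,dx.\tag{1.1}$$

They also evaluate (1.1) on the two-sphere, where the eigenvalue of degree $k$ has multiplicity $2k+1$. Their Table 1 lists several different variances for the same eigenvalue, depending on the harmonic chosen. The graph replaces that eigenvalue by the cluster $\hat\lambda_{k^2+1},\dots,\hat\lambda_{(k+1)^2}$, so we ask:

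*Far down that table, which of the variances describes the first and last eigenvalues of a cluster, and what is their limit law?*

We show that none of them does. These eigenvalues fluctuate on a scale smaller than every value of $\sigma(u)/\sqrt n$, by a factor of order at least $k^{1/6}$. Their limit is the Tracy–Widom law of the Gaussian Orthogonal Ensemble (GOE).

The proof first couples the cluster to a Gaussian matrix whose covariance is essentially the polarization of (1.1). A common route to universality is to split off an independent GOE summand. That route is blocked here, because the covariance degenerates on the modes of degree close to $k$. We can, however, split off a GOE matrix supported on the harmonics that concentrate near one great circle. A Schur complement then turns the problem into one about a deformed GOE matrix. Outside that block, we only need resolvent estimates at a fixed distance from the spectrum.

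### 1.1. Setup and Assumptions

**Assumption 1.** The points $x_i$ are i.i.d. from the uniform probability measure $\mu$ on the unit sphere $\mathbb S^2\subset\mathbb R^3$. The kernel $\eta:[0,\infty)\to[0,\infty)$ is Lipschitz, non-increasing and supported in $[0,1]$, with $\frac12\int_{\mathbb R^2}\eta(|v|)v_1^2\,dv=1$.

**Assumption 2.** As $n\to\infty$, the degree $k=k_n$ and the bandwidth $\varepsilon=\varepsilon_n$ satisfy
$$1\ll k\ll\varepsilon^{-1},\qquad n\varepsilon^4\gg k^{1/3}(\log n)^4 .$$

Let $\mathcal H_j$ be the space of real spherical harmonics of degree $j$, on which $\Delta_\rho$ equals $\Lambda_j=j(j+1)/(4\pi)$. Put $w(x,y)=\varepsilon^{-4}\eta(|x-y|/\varepsilon)$ and
$$Lf(x)=\int w(x,y)\big(f(x)-f(y)\big)\,d\mu(y).$$
By the Funk–Hecke formula, $L$ acts on $\mathcal H_j$ as
$$\theta_j=\int w(x,y)\big(1-P_j(x\cdot y)\big)\,d\mu(y),$$
where $P_j$ is the Legendre polynomial. Write $N=2k+1$, expand $P_k^2=\sum_{j=0}^k\beta_jP_{2j}$, and set
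$$s_k^2=N\sum_{j=1}^k\beta_j(\theta_k-\theta_{2j})^2 .$$

We equip the space $\mathrm{Sym}_N$ of real symmetric matrices with the inner product $\operatorname{tr}(AB)$. The eigenvalues of $A$ are $\nu_1(A)\ge\nu_2(A)\ge\cdots$. The *covariance* of a random $X\in\mathrm{Sym}_N$ is the operator $K$ with $\langle A,KA\rangle=\operatorname{Var}\operatorname{tr}(AX)$. If $K$ has eigenvalues $\kappa_a$ and orthonormal eigenvectors $A_a$, put
$$\mathcal S_K[X]=\sum_a\kappa_aA_aXA_a .$$
This expression is linear in $K$, and it is positive semi-definite when $K$ and $X$ are. It equals $\mathbb E[HXH]$ for a centered $H$ with covariance $K$.

A GOE matrix $W\in\mathrm{Sym}_M$ is centered Gaussian with covariance $(2/M)\mathrm{Id}$. We denote by $(\mathfrak a_i)_{i\ge1}$ the limit in law of $(M^{2/3}(\nu_i(W)-2))_{i\ge1}$. Thus $\mathfrak a_1$ has the Tracy–Widom law [17].

### 1.2. Main Results

**Theorem 1.** *Under Assumptions 1 and 2, for every fixed $r$, each of the vectors*
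$$N^{2/3}\Big(\frac{\sqrt n\,(\hat\lambda_{(k+1)^2+1-i}-\theta_k)}{s_k}-2\Big)_{i\le r},\qquad N^{2/3}\Big(\frac{\sqrt n\,(\theta_k-\hat\lambda_{k^2+i})}{s_k}-2\Big)_{i\le r}$$
*converges in distribution to $(\mathfrak a_1,\dots,\mathfrak a_r)$. Moreover,*
$$\theta_k=\Lambda_k\big(1+O(k^2\varepsilon^2)\big),\qquad s_k^2=(3N-1)\Lambda_k^2\big(1+O(k^2\varepsilon^2)\big).$$

**Remark 1.** When $\varepsilon\ge n^{-1/5}$, the second condition in Assumption 2 follows from the first. This includes all the bandwidths allowed in [15], and also the borderline choice $\varepsilon\asymp n^{-1/6}$. For these bandwidths, Theorem 1 covers every growing degree whose wavelength is large compared with $\varepsilon$.

The random matrix result behind Theorem 1 uses no symmetry and no decay of correlations.

**Theorem 2.** *Let $H\in\mathrm{Sym}_N$ be centered Gaussian with covariance $K$. Suppose that, for constants $c,C>0$ independent of $N$:*

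- **(H1)** *$\mathcal S_K[I]=I$ and $\operatorname{Var}(\operatorname{tr}H)\le C$.*
- **(H2)** *$\|\mathcal S_{K^2}[I]\|\le CN^{-4/5}$.*
- **(H3)** *For some orthogonal projection $\Pi$ of $\mathbb R^N$, we have $K\ge cN^{-1}\mathsf Q$ and $\mathcal S_K[\Pi]\ge cI$, where $\mathsf QA=\Pi A\Pi$.*

*Then, for every fixed $r$, the vector $N^{2/3}(\nu_i(H)-2)_{i\le r}$ converges in distribution to $(\mathfrak a_i)_{i\le r}$.*

**Remark 2.** Hypothesis (H3) says that $H$ contains a GOE block to which every direction is coupled. The coupling cannot be dropped, as a direct sum of two independent GOE matrices shows.

### 1.3. Literature Review

For a fixed kernel and a fixed multiplicity, Koltchinskii and Giné [12] showed that a cluster of empirical eigenvalues is described by a Gaussian matrix. Proposition 4 below is a version of that principle with shrinking bandwidth and growing multiplicity.

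For graph Laplacians, the closest limit theorems are those of [15], for fixed simple eigenvalues, and of Bae and Polonik [4], for the sum over a fixed cluster of a normalized Laplacian. Both give Gaussian limits, and the second is degenerate on the sphere. For random geometric graphs, random matrix statistics were observed numerically in [7]. Rigorous results include semicircle laws in growing dimension [6] and central limit theorems for linear statistics [10]. We know of no earlier Tracy–Widom theorem for such a graph in fixed dimension.

Edge universality for correlated matrices was proved by Alt, Erdős, Krüger and Schröder [3] and by Adhikari and Che [2]. Those theorems assume decay of correlations and the nondegeneracy condition $K\ge cN^{-1}\mathrm{Id}$. Theorem 2 requires nondegeneracy only on one block.

Two of our techniques are borrowed. The use of an independent Gaussian summand goes back to Johansson [11]. The combination of integration by parts with the Poincaré inequality in Lemma 9 follows Haagerup and Thorbjørnsen [9].

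We use the following published results.

**Lemma 3.**

1. ([8, Theorem 2].) *With probability tending to one, there is a map $T:\mathbb S^2\to\{x_1,\dots,x_n\}$ with $\mu(T^{-1}x_i)=1/n$ that moves no point by more than $C(\log n)^{3/4}/\sqrt n$.*

2. ([19].) *Let $X_i\in\mathbb R^D$ be i.i.d. and centered, with $|X_i|\le b$. The $2$-Wasserstein distance between $n^{-1/2}\sum_{i\le n}X_i$ and the centered Gaussian with the same covariance is at most $5b\sqrt D(1+\log n)/\sqrt n$.*

3. ([18].) *Let $X_i$ be independent centered $d_1\times d_2$ matrices with $\|X_i\|\le b$. If $\|\sum\mathbb EX_iX_i^T\|\le v$ and $\|\sum\mathbb EX_i^TX_i\|\le v$, then*
$$\mathbb P\Big(\Big\|\sum X_i\Big\|\ge t\Big)\le(d_1+d_2)e^{-t^2/(2v+2bt/3)}.$$
*A centered Gaussian $X\in\mathrm{Sym}_N$ satisfies $\mathbb P(\|X\|\ge t)\le2Ne^{-t^2/(2\|\mathbb EX^2\|)}$.*

4. ([5, Section 2.1], with Lehner's formula [14].) *Let $X\in\mathrm{Sym}_N$ be Gaussian with covariance $K$, where $\mathcal S_K[I]\le I$ and $\|K\|\le N^{-1/2}$. For each deterministic $F>0$, with probability at least $1-e^{-N^{1/4}}$,*
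$$\nu_1(X)\le\nu_1\big(\mathbb EX+F^{-1}+\mathcal S_K[F]\big)+CN^{-1/10}.$$

5. ([3]; see also [13].) *Let $V\in\mathrm{Sym}_M$ be deterministic, let $W$ be GOE, and let $\tau>0$. Let $y_*$ minimize $\Psi(y)=y+\frac\tau M\operatorname{tr}(y-V)^{-1}$ over $y>\nu_1(V)$. If $\|V\|$, $\tau$, $1/\tau$ and $1/(y_*-\nu_1(V))$ stay bounded as $M\to\infty$, then*
$$\big(\tfrac12\tau^2\Psi''(y_*)\big)^{-1/3}M^{2/3}\big(\nu_i(V+\sqrt\tau W)-\Psi(y_*)\big)_{i\le r}\xrightarrow{d}(\mathfrak a_i)_{i\le r}.$$

Item 5 is the deformed GOE case of the edge universality theorem in [3]. Its hypotheses hold because the subordination function inverts $\Psi$ near the nondegenerate critical point $y_*$. Hence $\Psi(y_*)$ is a regular square-root edge, and the solution of the Dyson equation is bounded near it.

### 1.4. Outline

Section 2 contains the proofs of both theorems. Section 3 compares Theorem 1 with (1.1) and discusses the role of the dimension. Section 4 concludes, and Appendix A contains the estimates on $\theta_j$.

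**Additional Notation.** We write $\|\cdot\|$ for operator norms and for the $L^2(\mu)$ norm of a function. We write $\|\cdot\|_2$ for the Hilbert–Schmidt norm of a matrix or of a linear map on matrices. The trace of such a map is $\operatorname{Tr}$. Constants $c,C$ depend only on $\eta$, or on the constants in Theorem 2.

## 2. Analysis

Let $Y_j:\mathbb S^2\to\mathbb R^{2j+1}$ list an orthonormal basis of $\mathcal H_j$, so that $Y_j(x)\cdot Y_j(y)=(2j+1)P_j(x\cdot y)$. Let $Z\in\mathrm{Sym}_N$ be centered Gaussian with the covariance of $\xi(x_1)$, where
$$\xi=(\theta_k-L)(Y_kY_k^T-I)$$
and $L$ acts entrywise. Put $\gamma=\log n/(\varepsilon\sqrt n)$. Assumption 2 gives $k\gamma\to0$.

Theorem 1 rests on Theorem 2 and the next two propositions, in which Assumptions 1 and 2 are in force.

**Proposition 4.** *The sample and $Z$ can be coupled so that*
$$\max_{i\le N}\big|\hat\lambda_{(k+1)^2+1-i}-\theta_k-n^{-1/2}\nu_i(Z)\big|=O_P(\gamma^2k^2).$$

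**Proposition 5.** *There is a centered Gaussian matrix $H$ satisfying (H1)–(H3) with $\|H-Z/s_k\|=O_P(1/N)$.*

We also need the following estimates, proved in Appendix A.

**Lemma 6.** *For large $n$:*

- (a) *$\theta_j\asymp\min(j^2,\varepsilon^{-2})$ for all $j$. The upper bound also holds with $w$ replaced by $\bar w=\varepsilon^{-4}\mathbf 1_{|x-y|\le2\varepsilon}$.*
- (b) *For $i,j\le2k$, we have $\theta_j-\theta_i=(\Lambda_j-\Lambda_i)(1+O(k^2\varepsilon^2))$. For $j>2k$, we have $\theta_j\ge2\theta_k$.*
- (c) *$s_k^2=(3N-1)\Lambda_k^2(1+O(k^2\varepsilon^2))$.*

*Proof of Theorem 1.* The expansions of $\theta_k$ and $s_k^2$ are contained in Lemma 6. Since $s_k\asymp k^{5/2}$,
$$\frac{N^{2/3}\sqrt n}{s_k}\,\gamma^2k^2\asymp\frac{k^{1/6}(\log n)^2}{\varepsilon^2\sqrt n}\to0 .$$
By Propositions 4 and 5, the first vector in Theorem 1 is $N^{2/3}(\nu_i(H)-2)_{i\le r}+o_P(1)$. The second is the same expression for $-H$, which has the law of $H$. Theorem 2 concludes the proof. ∎

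### 2.1. Reduction to a Gaussian Matrix

*Proof of Proposition 4.*

**Step 1: matrix-valued statistics.** For $j\le2k$, write $\delta Y_j=Y_j(x)-Y_j(y)$ and define
$$q_j(x,y)=\tfrac12w(x,y)\,\delta Y_j\,\delta Y_k^T-\tfrac12\theta_k\big(Y_j(x)Y_k(x)^T+Y_j(y)Y_k(y)^T\big).$$
The matrix $U_j=n^{-2}\sum_{a,b}q_j(x_a,x_b)$ represents the bilinear form $\frac1n\sum_ag(x_a)(\Delta_n-\theta_k)f(x_a)$ on $\mathcal H_j\times\mathcal H_k$.

We have $\mathbb Eq_j(x_1,x_2)=0$ and $|\delta Y_j|^2\le Ck^3|x-y|^2$. Consequently
$$\mathbb E\|q_j(x_1,x_2)\|_2^2\le Ck^6\varepsilon^{-2},\qquad\|q_j(x,x)\|_2\le Ck^3 .$$
Let $\xi_j(x)=2\int q_j(x,y)\,d\mu(y)$. Since $\int w|\delta Y_j|^2d\mu(y)=2(2j+1)\theta_j$, Cauchy–Schwarz gives $\|\xi_j(x)\|_2^2\le Ck^4(2j+1)N$. The Hoeffding decomposition therefore yields
$$\mathbb E\Big\|U_j-\frac1n\sum_a\xi_j(x_a)\Big\|_2^2\le\frac{Ck^6}{n^2\varepsilon^2}.\tag{2.1}$$

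The matrices $\mathbb E\xi_j\xi_j^T$ and $\mathbb E\xi_j^T\xi_j$ commute with rotations, so they are scalar by Schur's lemma. Their norms are thus at most $Ck^5$. Integrating Lemma 3(3), and using (2.1) with $k\gamma\le1$, we obtain
$$\mathbb E\|U_j\|^2\le Ck^5\log n/n.\tag{2.2}$$

The identity $\int w\,\delta f\,\delta g\,d\mu(y)=fLg+gLf-L(fg)$ shows that $\xi_k=\xi$. Apply Lemma 3(2) with $D\le N^2$ and $b=Ck^3$. Together with (2.1), this gives a coupling in which
$$\|U_k-n^{-1/2}Z\|=O_P\Big(\frac{k^4\log n}n+\frac{k^3}{n\varepsilon}\Big)=O_P(\gamma^2k^2).\tag{2.3}$$

**Step 2: lifting the graph to the sphere.** Take $T$ from Lemma 3(1). For large $n$ it moves points by at most $\gamma\varepsilon$. Define $\tilde L$ on $L^2(\mu)$ as $L$ was defined, with the kernel $\tilde w(x,y)=w(Tx,Ty)$. Then $|\tilde w-w|\le C\gamma\bar w$.

On functions that are constant on each cell $T^{-1}x_i$, the operator $\tilde L$ acts as $\Delta_n$. On their orthogonal complement it multiplies by $\int\tilde w(x,y)\,d\mu(y)\ge c\varepsilon^{-2}$. Hence the min–max values of $\tilde L$ below $c\varepsilon^{-2}$ are those of $\Delta_n$.

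Let $\mathcal R=\tilde L-L$. Cauchy–Schwarz and Lemma 6(a) give
$$|\langle g,\mathcal Rf\rangle|\le C\gamma\|L^{1/2}g\|\,\|L^{1/2}f\|,\qquad\|L\|+\|\tilde L\|\le C\varepsilon^{-2}.\tag{2.4}$$

For $f$ of degree at most $2k$, put $h_f=f\circ T-f$. The Sobolev inequality at scale $1/k$ reads
$$\sup_{B(x,1/k)}|\nabla f|^2\le C\sum_{i=1}^3k^{4-2i}\int_{B(x,2/k)}|\nabla^if|^2d\mu .$$
Integrate in $x$ and use $\|\nabla^if\|\le Ck^i\|f\|$. Since $\gamma\varepsilon\le1/k$, this yields $\|h_f\|\le C\gamma\varepsilon k\|f\|$.

Now let $f\in\mathcal H_k$ and let $g$ have degree at most $2k$. Then
$$\langle g\circ T,(\tilde L-\theta_k)(f\circ T)\rangle=\langle g,\mathcal Rf\rangle+\langle(L-\theta_k)g,h_f\rangle+O(\gamma^2k^2)\|f\|\|g\|.\tag{2.5}$$
Indeed, the omitted terms are $\langle h_g,\mathcal Rf\rangle$, $\langle\mathcal Rg,h_f\rangle$ and $\langle h_g,(\tilde L-\theta_k)h_f\rangle$, and (2.4) bounds each of them. The left side of (2.5) is the form represented by the matrices $U_j$. Taking $g\in\mathcal H_k$, we see that the compression of $\mathcal R$ to $\mathcal H_k$ is $U_k+O(\gamma^2k^2)$.

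**Step 3: decoupling the other degrees.** Let $\Omega=|L-\theta_k|$. By Lemma 6(b), on $\mathcal H_k^\perp$ we have $\Omega\ge ck$ and $L\le Ck\Omega$. We claim that, uniformly in $f\in\mathcal H_k$ and $g\perp\mathcal H_k$,
$$|\langle g,\mathcal Rf\rangle|\le O_P(\gamma k)\,\|f\|\,\|\Omega^{1/2}g\|.\tag{2.6}$$

On degrees above $2k$ we have $L\le2\Omega$, so (2.6) follows from (2.4). On degrees at most $2k$, use (2.5). Its last two terms are at most $C\gamma k\|f\|\|\Omega^{1/2}g\|$, because $k\varepsilon\le1$ and $k\gamma\le1$. Its left side obeys the bound in (2.6) by Cauchy–Schwarz, since (2.2) gives
$$\mathbb E\sum_{j\le2k,\ j\ne k}\frac{\|U_j\|^2}{|\theta_j-\theta_k|}\le\frac{Ck^4(\log n)^2}n\le C\gamma^2k^2 .$$
This proves the claim.

We also have $|\langle g,\mathcal Rg\rangle|\le Ck\gamma\langle g,\Omega g\rangle$ for $g\perp\mathcal H_k$. Hence, for some $e=O_P(\gamma^2k^2)$, the operator $\tilde L-\theta_k$ lies between the two block-diagonal operators
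$$(U_k\pm e)\ \oplus\ \big(L-\theta_k\pm\tfrac12\Omega\big)\big|_{\mathcal H_k^\perp}.$$
The second block has exactly $k^2$ negative eigenvalues and no spectrum in $(-ck,ck)$. The first block has norm $O_P(\gamma k^2)=o_P(k)$, by (2.4) and (2.5). It therefore supplies the min–max values numbered $k^2+1,\dots,(k+1)^2$.

Since $\theta_k\ll\varepsilon^{-2}$, Step 2 identifies these min–max values of $\tilde L$ with eigenvalues of $\Delta_n$. The min–max principle and (2.3) finish the proof. ∎

### 2.2. The Covariance and Its GOE Block

Define $\mathcal T\phi=\int\phi\,Y_kY_k^T\,d\mu$, whose adjoint is $\mathcal T^*A=Y_k^TAY_k$. The operator $\mathcal T^*\mathcal T$ has kernel $N^2P_k(x\cdot y)^2$. It therefore acts on $\mathcal H_{2j}$ as $N^2\beta_j/(4j+1)$, for $0\le j\le k$. Adams's formula [1] states that
$$\beta_j=\frac{4j+1}{2k+2j+1}\,\frac{\alpha_j^2\alpha_{k-j}}{\alpha_{k+j}},\qquad\alpha_j=4^{-j}\binom{2j}j\asymp(j+1)^{-1/2}.$$
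In particular $\beta_j>0$. The spaces $V_j=\mathcal T\mathcal H_{2j}$ are thus mutually orthogonal and have dimension $4j+1$. These dimensions add up to $N(N+1)/2$, so
$$\mathrm{Sym}_N=V_0\oplus\dots\oplus V_k,\qquad V_0=\mathbb RI.$$

Since $\operatorname{tr}(A\xi)=(\theta_k-L)(\mathcal T^*A-\operatorname{tr}A)$, the covariance $K^\circ$ of $Z/s_k$ vanishes on $V_0$. On $V_j$, for $j\ge1$, it equals
$$\kappa_j=\frac{N^2\beta_j(\theta_k-\theta_{2j})^2}{(4j+1)s_k^2}\asymp\frac{(1-2j/k)^2}j\sqrt{\frac k{k-j+1}},\tag{2.7}$$
by Lemma 6. The factor $(1-2j/k)^2$ is the degeneracy mentioned in the introduction.

Let $\mathsf P$ be the projection onto the sum of the $V_j$ with $k/2\le2j\le3k/2$. Let $e_p$, $|p|\le k$, be the standard complex harmonics of degree $k$, and put $d=\lfloor k/128\rfloor$. Let $\Pi$ be the projection onto the span of the $e_p$ with $|p|>k-d$. This span is stable under complex conjugation, so $\Pi$ is a real matrix of rank $2d$. As before, $\mathsf QA=\Pi A\Pi$.

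**Lemma 7.** $\|\mathsf P\mathsf Q\|\le2^{-d}$.

*Proof.* Identify complex matrices with tensors through $uv^T\leftrightarrow u\otimes v$. The Casimir operator of the rotation action is
$$\mathcal C=2k(k+1)+2J_3\otimes J_3+J_+\otimes J_-+J_-\otimes J_+ .$$
Here $J_3e_p=pe_p$, and $J_\pm e_p$ is a multiple of $e_{p\pm1}$ with squared norm $k(k+1)-p(p\pm1)$. On $V_j$ we have $\mathcal C=2j(2j+1)$. Hence $\mathcal C\ge k^2/4$ on the range of $\mathsf P$.

Write an element of the range of $\mathsf Q$ as an orthogonal sum $v'+v''$. The first part collects the terms $e_p\otimes e_q$ with $pq>0$, and the second those with $pq<0$.

All weights in $v'$ satisfy $|p+q|>3k/2$, while $V_j$ contains only weights of modulus at most $2j$. Therefore $\mathsf Pv'=0$.

For $a\le2d$, let $\mathcal U_a$ be the span of the $e_p\otimes e_q$ with $pq<0$ and $|p|,|q|>k-a$. For such indices,
$$0\le2k(k+1)+2pq\le4ka,\qquad|J_\pm e_p|^2\le2ka,\qquad|J_\pm e_q|^2\le2ka .$$
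Thus $\mathcal C$ maps $\mathcal U_a$ into $\mathcal U_{a+1}$ with norm at most $8ka\le k^2/8$. Since $v''\in\mathcal U_d$,
$$\|\mathsf Pv''\|_2\le(4/k^2)^d\,\|\mathcal C^dv''\|_2\le2^{-d}\|v''\|_2 .\qquad∎$$

*Proof of Proposition 5.* If $K'$ is a linear combination of the projections onto the $V_j$, Schur's lemma gives
$$\mathcal S_{K'}[I]=N^{-1}(\operatorname{Tr}K')\,I.\tag{2.8}$$
In particular $\mathcal S_{K^\circ}[I]=I$, by the definition of $s_k$.

Let $\mathsf P_0$ be the projection onto $V_0$. Add to $Z/s_k$ an independent centered Gaussian matrix with covariance $N^{-1}(\mathsf P_0+4^{-d}\mathsf P)$. This matrix has norm $O_P(1/N)$. Multiply the sum by a factor $1+O(N^{-2})$, chosen so that the resulting matrix $H$ satisfies $\mathbb EH^2=I$. By Lemma 3(3), $\|H-Z/s_k\|=O_P(1/N)$. Hypothesis (H1) holds by construction.

Let $K$ be the covariance of $H$. By (2.7),
$$\operatorname{Tr}K^2\le C+C\sum_{j=1}^k\frac k{j(k-j+1)}\le C\log N .$$
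Together with (2.8), this gives (H2).

Again by (2.7), $K\ge cN^{-1}(\mathrm{Id}-\mathsf P+4^{-d}\mathsf P)$. Lemma 7 gives
$$\|\mathsf QA\|_2\le\|A-\mathsf PA\|_2+2^{-d}\|\mathsf PA\|_2 .$$
These two inequalities prove the first part of (H3).

For the second part, fix $\delta>0$. Let $\mathsf P_\delta$ be the projection onto the sum of $V_0$ and the $V_j$ with $|1-2j/k|<\delta$. For large $k$ its rank is at most $C\delta N^2$, and $K\ge c\delta^2N^{-1}(\mathrm{Id}-\mathsf P_\delta)$. Moreover,
$$\mathcal S_{\mathrm{Id}}[\Pi]=\tfrac12\big((\operatorname{tr}\Pi)I+\Pi\big)\ge dI,\qquad\mathcal S_{\mathsf P_\delta}[\Pi]\le\mathcal S_{\mathsf P_\delta}[I]\le C\delta NI .$$
Hence $\mathcal S_K[\Pi]\ge c\delta^2(d/N-C\delta)I$. A small fixed $\delta$ completes the proof. ∎

### 2.3. Proof of Theorem 2

#### 2.3.1. Removing the block

Let $M=\operatorname{rank}\Pi$ and $\omega=N^{1/10}$. By (H1) and (H3), $M=\operatorname{tr}\mathcal S_K[\Pi]\ge cN$. We can therefore fix $\tau\in(0,1)$, independent of $N$, such that
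$$K_0=K-\frac{2\tau}{M+1}\mathsf Q\ge0 .$$
We may then write
$$H=H_0+\sqrt{\tau'}\,W,\qquad\tau'=\frac{\tau M}{M+1},$$
where $H_0$ is centered Gaussian with covariance $K_0$, and $W$ is an independent GOE matrix on the range of $\Pi$.

Put $\mathcal S=\mathcal S_{K_0}$. Since $\mathcal S_{\mathsf Q}[I]=\frac{M+1}2\Pi$,
$$\mathcal S[I]=I-\tau\Pi,\qquad\mathcal S^2[I]\le\mathcal S_K[I-\tau\Pi]\le(1-c\tau)I.\tag{2.9}$$
The map $\mathcal S^p$ is completely positive, so its norm with respect to the operator norm is $\|\mathcal S^p[I]\|$. It is self-adjoint for the Hilbert–Schmidt product, so the same number bounds its norm with respect to $\|\cdot\|_2$. Thus, in both norms, $\mathcal S$ is a contraction and $(1-t^2\mathcal S)^{-1}$ is bounded uniformly in $t\in[0,1]$.

Next, $K_0^2\le2K^2+2(K-K_0)^2$, so (H2) gives $\|\mathcal S_{K_0^2}[I]\|\le C\omega^2/N$. If $(b_i)$ is an orthonormal basis of $\mathbb R^N$, then orthonormality of the eigenvectors of $K_0$ gives
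$$\sum_i\|\mathcal S[ub_i^T]\|_2^2=u^T\mathcal S_{K_0^2}[I]u,\qquad u\in\mathbb R^N.$$
Summing over a basis of vectors $u$, and also using $b_i^T\mathcal S[X]u=\operatorname{tr}(X\mathcal S[ub_i^T])$, we obtain
$$\|\mathcal S\|_2=\|K_0\|_2\le C\omega,\qquad\|\mathcal S[X]\|\le C\omega N^{-1/2}\|X\|_2.\tag{2.10}$$

#### 2.3.2. Estimates away from the spectrum

For $t\in[0,1]$, define $B_t=I+t^2\mathcal S[I]-tH_0$. In particular $B_1=2I-\tau\Pi-H_0$.

**Lemma 8.** *There is $c_1\in(0,1)$ such that, for large $N$ and each $t\in[0,1]$, we have $c_1I\le B_t\le5I$ with probability at least $1-e^{-N^c}$.*

*Proof.* Split $H_0=H'+H''$, where $H'$ collects the eigenvectors of $K_0$ with eigenvalue above $N^{-1/2}$. Then
$$\|\mathbb EH'^2\|\le N^{1/2}\|\mathcal S_{K_0^2}[I]\|\le CN^{-3/10}.$$
By Lemma 3(3), $\|H'\|\le N^{-1/10}$ with the required probability.

Apply Lemma 3(4) to $X=tH''-t^2\mathcal S[I]$. Take $F=I+\delta U$, where $U=(1-t^2\mathcal S)^{-1}[I]$ is positive and bounded. The covariance of $tH''$ is at most $t^2K_0$, and
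$$-t^2\mathcal S[I]+F^{-1}+t^2\mathcal S[F]\le I-\delta\big(U-t^2\mathcal S[U]\big)+\delta^2U^2\le(1-\delta+C\delta^2)I .$$
A small fixed $\delta>0$ gives the lower bound on $B_t=I-X-tH'$. For the upper bound, apply Lemma 3(4) to $-H''$ with $F=I$. ∎

**Lemma 9.** *The matrix $G=B_1^{-1}$ satisfies*
$$\operatorname{tr}(\Pi G)=M+O_P(\omega^3),\qquad\operatorname{tr}\big((\Pi G)^2\big)=M/\tau+O_P(\omega^{3/2}\sqrt N),$$
$$\operatorname{tr}(\Pi G^2)=N/\tau+o_P(N),\qquad\operatorname{tr}\big((\Pi G)^3\big)=N/\tau^3+o_P(N).$$

*Proof.* Fix $\chi\in C_c^\infty(\mathbb R)$ with $\chi(x)=1/x$ near $[c_1,5]$. Put $G_0=\chi(B_t)$ and $G_p=G_0(\Pi G_0)^p$ for $p\le2$. These symmetric matrices are bounded in operator norm. They are $C$-Lipschitz functions of $H_0$ for the norm $\|\cdot\|_2$.

On the event of Lemma 8 we have $G_0=B_t^{-1}$, and the derivative of $G_p$ in the direction $A$ is $t\sum_{q\le p}G_qAG_{p-q}$. The complementary event contributes $O(N^Ce^{-N^c})$ to the expectations below, and we omit these terms.

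*Covariances.* Let $J$ be the differential of $H_0\mapsto G_p$. The Gaussian Poincaré inequality gives $\operatorname{Cov}(G_p)\le\mathbb E[JK_0J^*]$. Hence
$$\|\operatorname{Cov}(G_p)\|_2\le C\omega.\tag{2.11}$$
Write $\bar G_p=\mathbb EG_p$ and $\mathcal E_{pq}=\mathbb E\big[\mathcal S[G_p-\bar G_p](G_q-\bar G_q)\big]$. By (2.10) and (2.11),
$$\|\mathcal E_{pq}\|_2\le C\|\mathcal S\|_2\|\operatorname{Cov}(G_p)\|^{1/2}\le C\omega^{3/2},\qquad|\operatorname{tr}\mathcal E_{00}|=|\operatorname{Tr}(\mathcal S\operatorname{Cov}(G_0))|\le C\omega^2 .$$

*The mean of $G_0$.* Take expectations in $B_tG_0=I$ and integrate by parts. With $D=\bar G_0-I$, the result is
$$(1-t^2\mathcal S)[D]=t^2\mathcal S[D]D+t^2\mathcal E_{00}.\tag{2.12}$$
By (2.10),
$$\|D\|_2\le C\omega N^{-1/2}\|D\|_2^2+C\omega^{3/2}.$$
The matrix $D$ is continuous in $t$ and vanishes at $t=0$. Since $\omega^{5/2}N^{-1/2}\to0$, it follows that $\|D\|_2\le C\omega^{3/2}$ for all $t\in[0,1]$.

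From now on $t=1$. Taking the trace of (2.12) and using (2.9), we get $\tau\operatorname{tr}(\Pi D)=O(\omega^3)$.

*The means of $G_1$ and $G_2$.* Write $\approx$ for equality up to $O(\omega^{3/2})$ in $\|\cdot\|_2$. Integration by parts in $B_1G_p=\Pi G_{p-1}$ gives
$$(I+\mathcal S[I])\bar G_p-\sum_{q=0}^p\mathcal S[\bar G_q]\bar G_{p-q}\approx\Pi\bar G_{p-1},\qquad p=1,2 .$$
Recall that $\bar G_0\approx I$. For $p=1$ we obtain $(1-\mathcal S)[\bar G_1]\approx\Pi$, so (2.9) gives $\bar G_1\approx I/\tau$. For $p=2$ we then obtain
$$(1-\mathcal S)[\bar G_2]\approx\Pi/\tau+\mathcal S[I]/\tau^2=I/\tau^2 .$$
Taking the trace gives $\tau\operatorname{tr}(\Pi\bar G_2)=N/\tau^2+o(N)$.

*Fluctuations.* By (2.11), the variables $\operatorname{tr}(\Pi G_1)$, $\operatorname{tr}G_1$ and $\operatorname{tr}(\Pi G_2)$ have variance $O(\omega N)$. This proves the last three claims.

The gradient of $\operatorname{tr}(\Pi G_0)$ is $G_1$. By the Poincaré inequality, its variance is at most
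$$\langle\bar G_1,K_0\bar G_1\rangle+\operatorname{Tr}(K_0\operatorname{Cov}(G_1))\le C\langle I,KI\rangle+C\omega^4 .$$
Since $\langle I,KI\rangle\le C$ by (H1), the first claim follows. ∎

#### 2.3.3. The Schur complement

We work on the event of Lemma 8 for $t=1$, which depends only on $H_0$. For $|x|\le c_1/4$, let $\Gamma(x)$ be the Schur complement of $B_1+x$ on the range of $\Pi$:
$$u^T\Gamma(x)u=\min_{v\in\ker\Pi}(u+v)^T(B_1+x)(u+v).\tag{2.13}$$
Its spectrum lies in $[c_1/2,6]$. Define
$$\zeta_i(x)=\nu_i\big(\sqrt{\tau'}W-\Gamma(x)\big)-\tau .$$

The matrix $2+x-H=B_1+x+\tau\Pi-\sqrt{\tau'}W$ is positive definite on $\ker\Pi$. Its Schur complement is $\Gamma(x)+\tau-\sqrt{\tau'}W$. Counting negative eigenvalues, we find
$$\nu_i(H)>2+x\iff\zeta_i(x)>0.\tag{2.14}$$

We now apply Lemma 3(5), conditionally on $H_0$, with $V=-\Gamma(x)$ and variance $\tau'$. After subtracting $\tau$, its function $\Psi$ becomes
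$$\Phi(x,y)=y-\tau+\frac\tau{M+1}\operatorname{tr}\big(\Pi(B_1+x+y\Pi)^{-1}\big).$$
This function is convex in $y$. On $|x|,|y|\le c_1/4$, its derivatives up to order three are bounded uniformly in $N$. At the origin, Lemma 9 gives
$$\Phi=O_P(N^{-7/10}),\qquad\partial_y\Phi=O_P(N^{-7/20}),$$
$$\partial_x\Phi=-\frac NM+o_P(1),\qquad\partial_y^2\Phi=\frac{2N}{\tau^2M}+o_P(1).$$

Put $h=N^{-1/2}$. For $|x|\le h$, the minimizer in $y$ is therefore $O_P(N^{-7/20})$, and in particular it stays away from the spectrum of $-\Gamma(x)$. Moreover,
$$\min_y\Phi(x,y)=-x\big(N/M+o_P(1)\big)+O_P(N^{-7/10}).$$
The last error is $o_P(N^{-2/3})$. The fluctuation scale in Lemma 3(5) is
$$M^{-2/3}(N/M)^{1/3}\big(1+o_P(1)\big)=(N/M)N^{-2/3}\big(1+o_P(1)\big).$$
Using that lemma at $x=0$ and at $x=\pm h$, we obtain
$$\frac MN\,N^{2/3}\big(\zeta_i(0)\big)_{i\le r}\xrightarrow{d}(\mathfrak a_i)_{i\le r},\qquad\zeta_i(\pm h)-\zeta_i(0)=\mp h\big(N/M+o_P(1)\big).\tag{2.15}$$

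It remains to control $\zeta_i$ between these three points. By (2.13), $u^T\Gamma(x)u$ is concave in $x$. Ky Fan's variational principle then shows that $\zeta_1+\dots+\zeta_i$ is convex. For $|x|\le h$, its difference quotient between $0$ and $x$ lies between those at $-h$ and at $h$. By (2.15), both of these equal $-iN/M+o_P(1)$.

Subtracting consecutive sums gives
$$\zeta_i(x)=\zeta_i(0)-x\big(N/M+o_P(1)\big),\qquad\text{uniformly in }|x|\le h,\ i\le r .$$
By (2.14), $\nu_i(H)-2=(M/N)\zeta_i(0)+o_P(N^{-2/3})$. Theorem 2 now follows from (2.15). ∎

## 3. Statistical and Geometric Interpretations

### 3.1. Comparison with the Gaussian Variance

In Theorem 1, the ends of the cluster fluctuate on the scale
$$s_kN^{-2/3}/\sqrt n\sim\sqrt3\,\Lambda_kN^{-1/6}/\sqrt n .$$
No choice of eigenfunction in (1.1) produces this scale. To see this, let $u\in\mathcal H_k$ be normalized, and put $q=\int u^4d\mu$ and $\psi=2\rho|\nabla u|^2-\Lambda_ku^2-\Lambda_k$. Testing the eigenvalue equation against $u$ and $u^3$ gives
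$$\int\psi\,(u^2-1)\,d\mu=-\Lambda_k(q+3)/3 .$$
By Cauchy–Schwarz and the identity $(q+3)^2-16(q-1)=(q-5)^2$,
$$\sigma^2(u)\ge\frac{(q+3)^2}{9(q-1)}\Lambda_k^2\ge\frac{16}9\Lambda_k^2 .$$
Thus $\sigma(u)/\sqrt n$ overestimates the fluctuations by a factor of order at least $N^{1/6}$. This is consistent with the Cramér–Rao bound of [15], which concerns unbiased estimators of simple eigenvalues.

### 3.2. The Degenerate Modes

This paragraph is informal. Two waves of frequency $k$ meeting at an angle $\phi$ produce a beat of squared frequency $k^2(2-2\cos\phi)$. The factor $\theta_k-\theta_{2j}$ in (2.7) therefore says that sampling noise couples them with amplitude proportional to $2\cos\phi-1$. This amplitude vanishes at sixty degrees. The harmonics in the range of $\Pi$ travel almost along the equator, so they meet only at angles close to $0$ or $\pi$. Lemma 7 makes this precise.

### 3.3. Higher-Dimensional Spheres

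On $\mathbb S^m$, let $\Lambda_k$ be the eigenvalue of $\Delta_\rho$ of degree $k$. Its multiplicity is $N\asymp k^{m-1}$. Let $Z$ be the centered Gaussian matrix with the covariance of $(\Lambda_k-\Delta_\rho)(Y_kY_k^T-I)(x_1)$.

**Proposition 10.** *If $m\ge4$, there are no constants $a_k>0$ for which $N^{2/3}(\nu_1(Z)/a_k-2)$ converges in distribution to $\mathfrak a_1$.*

*Proof.* The entries of $Y_kY_k^T$ have degree at most $2k$. Hence $Z$ is a linear function of a standard Gaussian vector $g\in\mathbb R^D$, with $D\asymp k^m$. Also $\nu_1(Z)>0$ almost surely, because $Z$ is traceless and nonzero.

If the convergence held, then $2N^{2/3}\log(\nu_1(Z)/(2a_k))$ would also converge to $\mathfrak a_1$. By homogeneity, this variable is the sum of $N^{2/3}\log(|g|^2/D)$ and an independent function of $g/|g|$. The first summand is asymptotically Gaussian, with variance
$$2N^{4/3}/D\asymp k^{(m-4)/3}.$$

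For $m\ge5$, the sum is therefore not tight. For $m=4$, passing to a subsequence shows that $\mathfrak a_1$ would have a nondegenerate Gaussian convolution factor. This contradicts the tail estimate $\log\mathbb P(\mathfrak a_1\le-x)\sim-x^3/24$ from [16]. ∎

## 4. Conclusions

On the two-sphere, the influence function behind the Gaussian limits of [15] produces Tracy–Widom limits at the ends of high-degree clusters. The mechanism is a GOE block carried by the harmonics near one great circle.

We have not determined the joint law of the two ends of a cluster, or of different clusters. In higher dimensions, Proposition 10 concerns only the Gaussian matrix and does not identify its limit law. The three-sphere remains open.

## References

1. J. C. Adams. On the expression of the product of any two Legendre's coefficients by means of a series of Legendre's coefficients. *Proc. Roy. Soc. London* 27, 1878.
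2. A. Adhikari and Z. Che. Edge universality of correlated Gaussians. *Electron. J. Probab.* 24, 2019.
3. J. Alt, L. Erdős, T. Krüger and D. Schröder. Correlated random matrices: band rigidity and edge universality. *Ann. Probab.* 48, 2020.
4. E. Bae and W. Polonik. First-order asymptotic expansions for spectral convergence of normalized graph Laplacians constructed from samples on manifolds. arXiv:2611.13623.
5. A. Bandeira, M. Boedihardjo and R. van Handel. Matrix concentration inequalities and free probability. *Invent. Math.* 234, 2023.
6. Y. Cao and Y. Zhu. Spectra of high-dimensional sparse random geometric graphs. arXiv:2507.06556.
7. C. Dettmann, O. Georgiou and G. Knight. Spectral statistics of random geometric graphs. arXiv:1608.01154.
8. N. García Trillos, M. Gerlach, M. Hein and D. Slepčev. Error estimates for spectral convergence of the graph Laplacian on random geometric graphs toward the Laplace–Beltrami operator. *Found. Comput. Math.* 20, 2020.
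9. U. Haagerup and S. Thorbjørnsen. A new application of random matrices: $\mathrm{Ext}(C^*_{\mathrm{red}}(F_2))$ is not a group. *Ann. of Math.* 162, 2005.
10. C. Hirsch, K. Nam and M. Otto. Central limit theorem for linear eigenvalue statistics of random geometric graphs. arXiv:2602.17006.
11. K. Johansson. Universality of the local spacing distribution in certain ensembles of Hermitian Wigner matrices. *Comm. Math. Phys.* 215, 2001.
12. V. Koltchinskii and E. Giné. Random matrix approximation of spectra of integral operators. *Bernoulli* 6, 2000.
13. J. O. Lee and K. Schnelli. Edge universality for deformed Wigner matrices. *Rev. Math. Phys.* 27, 2015.
14. F. Lehner. Computing norms of free operators with matrix coefficients. *Amer. J. Math.* 121, 1999.
15. C. Li, N. García Trillos, H. Li and L. Suchan. Central limit theorems for the eigenvalues of graph Laplacians on data clouds. arXiv:2507.18803.
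16. J. Ramírez, B. Rider and B. Virág. Beta ensembles, stochastic Airy spectrum, and a diffusion. *J. Amer. Math. Soc.* 24, 2011.
17. C. Tracy and H. Widom. On orthogonal and symplectic matrix ensembles. *Comm. Math. Phys.* 177, 1996.
18. J. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* 12, 2012.
19. A. Zhai. A high-dimensional CLT in $\mathcal W_2$ distance with near optimal convergence rate. *Probab. Theory Related Fields* 170, 2018.

## Appendix A. Estimates for the Population Operator

*Proof of Lemma 6.* For fixed $x$, the distance $r=|x-y|$ has density $r/2$ on $[0,2]$ under $\mu$, and $1-x\cdot y=r^2/2$. On $[-1,1]$ we have the classical bounds
$$|P_j|\le1,\qquad|P_j'|\le P_j'(1)=\tfrac12j(j+1),\qquad|P_j''|\le P_j''(1)=\tfrac18(j-1)j(j+1)(j+2).$$

(a) For $0\le\phi\le1$, we have $1-P_j(\cos\phi)\asymp\min(j^2\phi^2,1)$. When $j\phi\le1$, this follows from Taylor's formula. When $j\phi\ge1$, it follows from Bernstein's inequality $P_j(\cos\phi)^2\le2/(\pi j\sin\phi)$. Now integrate against $w$ or $\bar w$, noting that $\eta$ is bounded below near $0$.

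(b) Put $t=x\cdot y$. On the support of $w$, the Christoffel–Darboux formula gives
$$P_j(t)-P_{j+1}(t)=\frac{1-t}{j+1}\sum_{i\le j}(2i+1)P_i(t)=(j+1)(1-t)\big(1+O(j^2\varepsilon^2)\big).$$
The normalization of $\eta$ gives $\int w\,(1-t)\,d\mu(y)=1/(2\pi)$. Hence
$$\theta_{j+1}-\theta_j=(\Lambda_{j+1}-\Lambda_j)\big(1+O(j^2\varepsilon^2)\big).$$
Summing proves the first assertion. It also proves the second for $2k<j\le c_0/\varepsilon$, where $c_0$ is a small constant. For larger $j$, use (a) and $k\varepsilon\to0$.

(c) Evaluate the identity $P_k^2=\sum_j\beta_jP_{2j}$ and its first two derivatives at $1$. This gives
$$\sum_{j\ge0}\beta_j=1,\qquad\sum_{j\ge0}\beta_j\Lambda_{2j}=2\Lambda_k,\qquad\sum_{j\ge0}\beta_j\Lambda_{2j}^2=6\Lambda_k^2 .$$
Since $\beta_0=1/N$, we obtain $N\sum_{j\ge1}\beta_j(\Lambda_k-\Lambda_{2j})^2=(3N-1)\Lambda_k^2$. The claim follows from (b) and the positivity of the $\beta_j$. ∎
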